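\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title{Recovering mixed fractional Brownian motion\\ after arbitrary local pre-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
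\maketitle

\begin{abstract}
Data modelled by fractional Brownian motion (fBm) are often recorded as one summary per period, and summarizing distorts the usual estimators of the Hurst index. We show that no fixed local summary can hide this index. Let a linear combination of independent fBms, with indices different from $1/2$, be observed through an unknown measurable functional of its increments over a sliding window. The functional may be nonlinear, discontinuous and randomized, and may return a single bit. Unless the observations are independent of the underlying process, their law determines the number of components, all the Hurst indices and the ratios of the coefficients.

We construct one estimator, using no information about the functional or the window length, that is strongly consistent for all these parameters. It recovers every Hurst index with error $N^{-1/2+o(1)}$, and the exponent $1/2$ is optimal. The proofs rest on a dichotomy: the observed process as a whole has Hermite rank one, unless it is blind to the sign of the path, in which case the rank is two.
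\\[8pt]
\textbf{2020 Mathematics Subject Classification.} Primary 60G22; secondary 60G15, 62M09, 62G20.
\\[4pt]
\textbf{Key words and phrases.} Fractional Brownian motion, mixed fractional models, pre-processing, Hermite rank, identifiability, strong consistency, rate of convergence.
\end{abstract}

\section{Introduction}

The Hurst index $H$ of a fractional Brownian motion (fBm) is a standard measure of memory in prices, volatilities and environmental records. Such records are seldom values of the process itself. A day of activity is reported as an average, a median, a maximum, a range, or the logarithm of an average price, often after rounding and with measurement errors. Already for Brownian motion, averaging creates correlations between increments \cite{Working}, and for fBm it biases the usual estimators of $H$ \cite{Garcin}.

Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu \cite{MMORV} single out this distortion by pre-processing as a key issue, and they correct it when the pre-processing is the flat average. For one fBm, and for a linear combination of two, they compute the covariances of the averages and obtain strongly consistent estimators, which are asymptotically normal for indices below $3/4$. Their correction depends on the exact form of the averaging. The question behind it is more general: \emph{what can pre-processing destroy, and can its effect be undone by someone who does not know what was done to the data?}

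We answer this question for all time-invariant rules with a finite window. Let $Z=\sum_{r=1}^m a_rW^{H_r}$ with $H_r\ne1/2$, and suppose that one observes
\[
X_k=T\bigl((Z_{k+u}-Z_k)_{0\le u\le L},\,U_k,\dots,U_{k+L}\bigr),
\]
where the $U_k$ are independent noise variables. The Borel map $T$ is unknown, and so are $L$ and $m$. The only assumption is that $X$ is not independent of $Z$. We prove that $m$, the indices $H_r$ and the ratios $a_r^2/a_1^2$ are determined by the law of $X$ (Theorem~\ref{thm:ident}). A single procedure estimates them consistently (Theorem~\ref{thm:cons}), and for every such model and every $\varepsilon>0$ it achieves
\[
\widehat H_r-H_r=O\bigl(N^{-1/2+\varepsilon}\bigr)\quad\text{a.s.},\qquad r=1,\dots,m
\]
(Theorem~\ref{thm:rate}). There is no restriction such as $H_r<3/4$.

Even for $m=1$, the index cannot be read from the decay of the autocovariance of $X$. The rule $T$ can have any Hermite rank and any number of vanishing moments, so one decay rate is compatible with many values of $H$. Different contributions may also cancel. For $H=2/3$, a second difference of $W^H$ and the fourth Hermite polynomial of an increment both have autocovariances of order $n^{-8/3}$, with opposite signs. Our main structural result (Theorem~\ref{thm:dich}) shows that these effects cannot occur for all functions of $X$ at once. The functions with the slowest decay of correlations behave, at large distances, like a derivative of $Z$ or like its square.

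Earlier work on mixed fractional models, such as \cite{RY,AM,MMORV}, assumes a known observation scheme. Nonlinear functions under an integral are treated in \cite{HanSchied}, in a high-frequency setting. Unknown nonlinear distortions have mainly been studied for subordinated sequences $G(Y_k)$ with $Y$ Gaussian. For these, the Whittle estimator may converge only at the rate $N^{1-H}$ \cite{GT}, and wavelet estimators recover the memory parameter of the transformed series, which depends on the Hermite rank \cite{CRTT}. Semiparametric estimators with nearly parametric rates \cite{AS} likewise target the memory parameter of the observed series. The Hermite rank of the class of all functions of a single observation can exceed two \cite{DT}. Bai and Taqqu \cite{BT} show that ranks above one are unstable under perturbations, and argue that the Hurst index is therefore \emph{typically} preserved. Our results hold for every functional of a piece of the path, with no genericity assumption.

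The closest antecedent of the dichotomy is in quantum field theory. Langerholc and Schroer \cite{LS} proved that a local function of the free Bose field generates the same algebra as the field or as its Wick square. We do not use their theorem, but we borrow two ideas from that subject: the operator product expansion \cite{Wilson} and reflection positivity \cite{OS}. The symbols of Section~\ref{sec:model} extend the device behind the power rank of Ho and Hsing \cite{HH}. The selection among compact models in Section~\ref{sec:cons} follows an idea of Dembo and Peres \cite{DP}. Section~\ref{sec:rate} develops Prony's method on dyadic scales, which \cite{MMORV} uses with two exponents.

Section~\ref{sec:model} introduces the model and expands its moments at distant times. The dichotomy is proved in Section~\ref{sec:dich}, and identifiability in Section~\ref{sec:ident}. Section~\ref{sec:cons} constructs strongly consistent estimators, and Section~\ref{sec:rate} refines them to the nearly parametric rate. Two auxiliary lemmas are proved in Appendix~\ref{app:A}, and Appendix~\ref{app:B} lists the facts about Gaussian measures that we use.

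\section{Locally pre-processed mixed fractional Brownian motion}\label{sec:model}

In this section we describe the model and express its moments through power series.

\subsection{Model description}

Let $W^{H_1},\dots,W^{H_m}$ be independent two-sided fBms, where $m\ge1$, $1>H_1>\dots>H_m>0$ and $H_r\ne1/2$ for all $r$. Put $Z=\sum_r a_rW^{H_r}$ with $a_r>0$, and $H=H_1$. Let $(U_k)_{k\in\bZ}$ be independent uniform random variables on $[0,1]$, independent of $Z$. For integers $k$ and $\ell\ge1$ write $z_k^\ell=(Z_{k+u}-Z_k)_{0\le u\le\ell}\in C[0,\ell]$.

\begin{definition}
A \emph{local pre-processing} of $Z$ is a sequence
\begin{equation}\label{model}
X_k=T(z_k^L,U_k,\dots,U_{k+L}),\qquad k\in\bZ,
\end{equation}
where $L\ge1$ is an integer and $T$ is a real Borel function. It is \emph{informative} if the processes $X$ and $Z$ are not independent.
\end{definition}

A constant factor can be absorbed in $T$, so we assume that $a_1=1$. With $b_r=a_r^2/a_1^2$, the unknown parameter is the function
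\begin{equation}\label{V}
V(x)=\bE Z_x^2=x^{2H}+\sum_{r=2}^m b_rx^{2H_r},\qquad x>0.
\end{equation}

\begin{example}
If $T$ does not use the $U_k$, then $X$ is informative as soon as $X_0$ is not a.s.\ constant. This covers the daily range, the realized variance, the time of the daily maximum and the sign of the daily increment.

Let $\Phi\colon C[0,1]\to\bR$ be Borel with $\Phi(f+c)=\Phi(f)+c$ for constants $c$. The increments of the daily summaries $\Phi(Z_{k+\cdot})$ have the form \eqref{model} with $L=2$. They are never constant, since $\Phi(Z_{k+\cdot})-Z_k$ is stationary while $Z_k-kc$ is not tight for any $c$. The choice $\Phi(f)=\int_0^1f$ gives the model of \cite{MMORV}. Other choices are weighted and trimmed means, quantiles, the maximum and $\log\int_0^1e^f$.

A linear drift can be absorbed in $T$. The variables $U_k$ can encode measurement errors, random weights, or the increments of an additional Wiener component.
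\end{example}

\subsection{Local variables and their symbols}

A \emph{local variable of length $\ell$} is a random variable $F=g(z_0^\ell,U_0,\dots,U_\ell)$ with $g$ bounded and Borel. Its shift by $n$ time units is denoted by $\tau^nF$. An \emph{observable} is a bounded Borel function of $X_0,\dots,X_n$ for some $n$; it is a local variable of length $n+L$. In this section, the constants $C$ depend only on $V$.

Put $h_j(u)=u^j/j!$. The next lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:CM}
The functions $h_j$, $j\ge1$, belong to the Cameron--Martin space of $z_0^\ell$ and span a dense subspace of it. Their norms satisfy $\|h_j\|_\ell\le C^j\ell^{\,j-H}/j!$.
\end{lemma}

The \emph{symbol} $S_F$ of a local variable $F$ is the Taylor series at zero of
\[
(\theta_1,\theta_2,\dots)\longmapsto\bE\,g\Bigl(z_0^\ell+\sum_j\theta_jh_j,\,U_0,\dots,U_\ell\Bigr),
\]
regarded as a formal power series. It does not depend on the choice of $\ell$ and $g$, because these shifts preserve null sets. For $\beta=(j_1,\dots,j_q)$ let $\partial_\beta=\partial_{j_1}\cdots\partial_{j_q}$, where $\partial_j=\partial/\partial\theta_j$. By Appendix~\ref{app:B},
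\begin{equation}\label{coef}
|\partial_\beta S_F(0)|\le\|F\|_\infty\sqrt{q!}\;\|h_{j_1}\|_\ell\cdots\|h_{j_q}\|_\ell .
\end{equation}
The same appendix and the density in Lemma~\ref{lem:CM} show that $S_F$ is constant if and only if $\bE[F\,|\,Z]$ is constant, and that $S_F$ is even if and only if $\bE[F\,|\,Z]$ is an even function of $Z$.

We give the monomial $\theta_{j_1}\cdots\theta_{j_q}$ the \emph{weight}
\[
w(\beta)=(j_1-H)+\dots+(j_q-H).
\]
Only finitely many monomials have weight below a given bound.

\subsection{Moments at distant times}

A \emph{configuration} is a tuple $x=(x_1,\dots,x_k)$ of integers with $k\ge2$ and $0\le x_1<\dots<x_k$. Its \emph{gap} is $\min_a(x_{a+1}-x_a)$. Take $k$ copies $\theta^1,\dots,\theta^k$ of the variables, write $\partial_{a,j}=\partial/\partial\theta^a_j$, and define
\begin{gather*}
\kappa_{jj'}(u)=\tfrac12(-1)^{j-1}V^{(j+j')}(u),\\
\cL_x=\sum_{a<b}\sum_{j,j'\ge1}\kappa_{jj'}(x_b-x_a)\,\partial_{a,j}\partial_{b,j'},\qquad
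\cD_j=\sum_{a=1}^k\sum_{j'=1}^{j}h_{j-j'}(x_a)\,\partial_{a,j'},
\end{gather*}
where $h_0=1$. For formal series $S_1,\dots,S_k$ and $\beta=(j_1,\dots,j_q)$ put
\begin{equation}\label{bracket}
\langle S_1,\dots,S_k\rangle_x^\beta=\cD_{j_1}\cdots\cD_{j_q}\exp(\cL_x)\prod_{a=1}^kS_a(\theta^a)\Big|_{\theta=0}.
\end{equation}
The superscript is omitted when $\beta$ is empty.

Expand all sums in \eqref{bracket}, including the sum \eqref{V}. Each resulting \emph{term} corresponds to a multigraph on $\{1,\dots,k\}$ whose edges have labels $(j,j',r)$. It uses one monomial of each $S_a$, and we say that vertex $a$ \emph{carries} this monomial. The term equals a monomial in $x$ times $\prod_{\rm edges}(x_b-x_a)^{2H_r-j-j'}$. When $x$ is replaced by $\Lambda x$, it is multiplied by $\Lambda^{-\gamma}$, where
\begin{equation}\label{order}
\gamma=\sum_{a=1}^kw_a-w(\beta)+2\sum_{\rm edges}(H-H_r)
\end{equation}
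and $w_a$ is the weight carried by $a$. Only finitely many terms have $\gamma$ below a given bound. Hence $\langle S_1,\dots,S_k\rangle^\beta_{\Lambda x}$ is a well-defined formal series in powers of $\Lambda$. If it converges absolutely for large $\Lambda$, its coefficients are determined by its values at large integers $\Lambda$.

\begin{lemma}\label{lem:exp}
Let $F_1,\dots,F_k$ be local variables of length $\ell$, bounded by one. Let $x$ have gap $\rho\ge C_k\ell$, where $C_k=Ck^{1/(1-H)}$, and put $G=\prod_a\tau^{x_a}F_a$. Then, for every $\beta$,
\begin{equation}\label{expansion}
\partial_\beta S_G(0)=\langle S_{F_1},\dots,S_{F_k}\rangle_x^\beta ,
\end{equation}
and the sum of the terms converges absolutely. For empty $\beta$ the left-hand side is $\bE G$, and the absolute values of the terms with $\sum_aw_a\ge D$ add up to at most $2(C_k\ell/\rho)^D$.
\end{lemma}

The proof is in Appendix~\ref{app:A}. We record two consequences for the sample mean $\overline G=N^{-1}\sum_{n=0}^{N-1}\tau^nG$.

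\begin{lemma}\label{lem:var}
If $G$ is a local variable of length $\ell$ and $|G|\le1$, then
\[
\Var\overline G\le C\Bigl(\frac\ell N\Bigr)^{1-H}
\quad\text{and}\quad
\Var\overline G\le C\Bigl(\frac\ell N+\max_{0<w(\beta)<2}|\partial_\beta S_G(0)|^2\Bigr).
\]
\end{lemma}

\begin{proof}
For $n<C_2\ell$ we use $|\cov(G,\tau^nG)|\le1$. For $n\ge C_2\ell$ the covariance is the sum of the terms of $\langle S_G,S_G\rangle_{(0,n)}$ with at least one edge. These have $w_1+w_2\ge1-H$, so the covariance is at most $C(\ell/n)^{1-H}$ in absolute value. Alternatively, each of the finitely many terms with $w_1+w_2<2$ is at most $C$ times the displayed maximum, and the others contribute at most $C(\ell/n)^2$. Summation over $n$ gives both bounds.
\end{proof}

\section{The rank of a pre-processed sequence}\label{sec:dich}

In this section we determine the slowest-decaying part of the dependence in $X$. The idea is that products of distant copies of an observable contain monomials of low degree. The difficulty is to show that the coefficients of these monomials do not all cancel.

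\subsection{Non-vanishing of graph amplitudes}

Let $\kappa^0$, $\cL^0_x$ and $[S_1,\dots,S_k]_x^\beta$ denote $\kappa$, $\cL_x$ and \eqref{bracket} with $V(x)$ replaced by $x^{2H}$. Since $2H\notin\bZ$, the function $\kappa^0_{jj'}(u)$ is a nonzero multiple of $u^{2H-j-j'}$. The first lemma allows us to consider one graph at a time.

\begin{lemma}\label{lem:sep}
Suppose that a finite sum of functions $R(x)\prod_{a<b}(x_b-x_a)^{\gamma_{ab}}$, with polynomials $R$ and real $\gamma_{ab}$, vanishes for all real $0<x_1<\dots<x_k$. Then so does the sum of those summands whose exponents $(\gamma_{ab})$ have prescribed residues modulo $1$.
\end{lemma}

\begin{proof}
Fix $a<b$ and write the sum as $\sum_gf_g$, where $f_g$ collects the summands with $\gamma_{ab}\equiv g$. In $\mathbb C^k$ with all hyperplanes $\{x_{a'}=x_{b'}\}$ removed, choose a loop that winds once around $\{x_a=x_b\}$ and zero times around the others. Analytic continuation $n$ times along this loop gives $\sum_ge^{2\pi\mathrm ing}f_g=0$ for all $n$. Hence every $f_g$ vanishes. Now repeat the argument for the other pairs.
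\end{proof}

Given a simple graph $\Gamma$, we say that a term is in the \emph{class of $\Gamma$} if $\gamma_{ab}\equiv2H$ on the edges of $\Gamma$ and $\gamma_{ab}\equiv0$ on all other pairs. The multigraph of such a term contains $\Gamma$, because $2H\notin\bZ$. For a term of $[\,\cdots]_x^\beta$, the same reason shows that the number of additional edges between any two vertices is either zero or at least two.

Place the vertices of $\Gamma$ at distinct real points $x_a$, and attach to each vertex a homogeneous polynomial $R_a$ whose degree is the degree of $a$. The \emph{amplitude} of this arrangement is the number
\[
\prod_{\{a,b\}\in\Gamma,\ x_a<x_b}\Bigl(\sum_{j,j'}\kappa^0_{jj'}(x_b-x_a)\,\partial_{a,j}\partial_{b,j'}\Bigr)\prod_aR_a(\theta^a).
\]
It is invariant under translations of $x$.

\begin{lemma}\label{lem:star}
Suppose that vertex $1$ is joined to all other vertices, that $R_1\ne0$, and that the other $R_a$ are nonzero multiples of powers of $\theta_i$. Then the amplitude does not vanish identically on $\{x_1<\dots<x_k\}$.
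\end{lemma}

\begin{proof}
Up to a nonzero factor, the amplitude is
$\sum_{j_2,\dots,j_k}\partial_{j_2}\cdots\partial_{j_k}R_1\prod_{b\ge2}\kappa^0_{j_bi}(x_b-x_1)$.
Different index tuples give different powers of the independent variables $x_b-x_1$.
\end{proof}

The next lemma allows an arbitrary polynomial at every vertex.

\begin{lemma}\label{lem:cube}
Let $R$ be a polynomial that is homogeneous in weight and homogeneous of degree $q\ge2$, and let $\partial_iR\ne0$. There is an arrangement with nonzero amplitude in which $\partial_iR$ is attached to two vertices and $R$ to all the others.
\end{lemma}

\begin{proof}
\emph{Step 1: Doubling.} Consider a simple graph with vertices at negative points, a set $J$ of its vertices, and polynomials $R_a$ that are homogeneous in weight and degree. Assume that the degree of $R_a$ is $\deg a+1$ for $a\in J$, and $\deg a$ otherwise. For $\mathbf j=(j_a)_{a\in J}$, let $\Psi(\mathbf j)$ be the amplitude obtained when $R_a$ is replaced by $\partial_{j_a}R_a$ for each $a\in J$. The function $\Psi$ has finite support.

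Form the \emph{double}: add a mirror copy of the graph at the points $-x_a$, with the same polynomials, and join each $a\in J$ to its mirror image. We claim that the double has nonzero amplitude if $\Psi\not\equiv0$.

Reflection reverses the order of the endpoints of every edge, and $\kappa^0_{j'j}=(-1)^{j+j'}\kappa^0_{jj'}$. All monomials of $R_a$ have the same sum of indices. Therefore the mirror copy, with free indices $\mathbf j'$, has amplitude $\pm(-1)^{\sum_aj'_a}\Psi(\mathbf j')$, where the sign $\pm$ does not depend on $\mathbf j'$. The amplitude of the double is thus
\begin{equation}\label{double}
\pm\sum_{\mathbf j,\mathbf j'}\Psi(\mathbf j)\Psi(\mathbf j')\prod_{a\in J}(-1)^{j'_a}\kappa^0_{j_aj'_a}(2|x_a|).
\end{equation}
Euler's integral for $u^{2H-2}$ gives
\[
(-1)^{j'}\kappa^0_{jj'}(u)=\frac{H(1-2H)}{\Gamma(2-2H)}\int_0^\infty\xi^{j}\xi^{j'}\,\xi^{-1-2H}e^{-u\xi}\,d\xi .
\]
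This is a nonzero constant times the Gram matrix of linearly independent functions. A tensor product of definite matrices is definite, so \eqref{double} is not zero.

\emph{Step 2: Iteration.} Let $R'\ne0$ be homogeneous in weight and degree. We show by induction on its degree that some arrangement with $R'$ at every vertex has nonzero amplitude. In degree zero take a single vertex. Otherwise choose $j$ with $\partial_jR'\ne0$ and take the arrangement for $\partial_jR'$, translated to the negative half-line. Attach $R'$ to all its vertices and double it, with $J$ the set of all vertices. Step~1 applies because $\Psi(j,\dots,j)\ne0$.

Finally, take the arrangement for $R'=\partial_iR$. Keep $\partial_iR$ at one vertex, attach $R$ to the others, and double with $J$ the set of these other vertices. Again $\Psi(i,\dots,i)\ne0$.
\end{proof}

\subsection{The dichotomy}

Let $X$ be informative. Then some observable has a non-constant symbol. Let $d$ be the least weight of a non-constant monomial that occurs in the symbol of an observable. An observable is called \emph{minimal} if its symbol contains a monomial of weight $d$.

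\begin{theorem}\label{thm:dich}
Let $X$ be an informative local pre-processing of $Z$.
\begin{itemize}
\item[$(i)$] There are $p\in\{1,2\}$ and an integer $i\ge1$ such that $d=p(i-H)$, and the part of weight $d$ in the symbol of every observable is a multiple of $\theta_i^p$.
\item[$(ii)$] We have $p=2$ if and only if $(X,Z)$ and $(X,-Z)$ have the same law. In this case the symbols of all observables are even.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ be a centered observable and $0<w(\beta)<d$. Since $\prod_a\tau^{\Lambda x_a}F$ is an observable, the definition of $d$ and Lemma~\ref{lem:exp} give
\begin{equation}\label{vanish}
\langle S_F,\dots,S_F\rangle_{\Lambda x}^\beta=0
\end{equation}
for every configuration $x$ and all large integers $\Lambda$. So the coefficient of each power of $\Lambda$ vanishes. This coefficient is homogeneous and continuous in $x$. It therefore vanishes for all real $0<x_1<\dots<x_k$, and Lemma~\ref{lem:sep} applies to it.

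$(i)$ Let $F$ be centered and minimal, and let $P$ be the part of $S_F$ of weight $d$. It may contain monomials of several degrees. Let $R$ be its part of highest degree $q$, and let $i$ be the least index of a variable in $R$. If $q=1$, then $P$ is a multiple of $\theta_i$.

Let $q\ge2$, so that $d\ge q(i-H)\ge2(i-H)$. Suppose that $d>2(i-H)$. By \eqref{order}, the leading coefficient of \eqref{vanish} for $\beta=(i,i)$ is $[P,\dots,P]_x^{(i,i)}$. Consider its terms in the class of the graph $\Gamma$ from Lemma~\ref{lem:cube}. Each vertex can receive at most $q$ derivatives, and $\Gamma$ already supplies at least $q-1$. Hence there are no additional edges, and the two operators $\cD_i$ act at the two vertices of degree $q-1$, one at each. Every vertex then carries a monomial of $R$, and $\cD_i$ acts on $R$ as $\partial_i$, by the choice of $i$. So these terms add up to twice the amplitude from Lemma~\ref{lem:cube}. This contradicts Lemma~\ref{lem:sep}.

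Thus $d=2(i-H)$, which forces $q=2$ and $R=c\theta_i^2$. The equality $j-H=2(i-H)$ is impossible for an integer $j$. Consequently $P$ has no linear part, and the pair $(p,i)$ is determined by $d$.

$(ii)$ The equality in law holds if and only if $\bE[F\,|\,Z]$ is even for every observable $F$, that is, if and only if all their symbols are even. In that case $p=2$.

Conversely, let $p=2$, and suppose that monomials of odd degree occur in symbols of observables. Let $w>d$ be their least weight. Taking a linear combination of two observables, we find a centered $F$ whose symbol has leading part $P=c\theta_i^2$ with $c\neq0$, and whose odd part of weight $w$ is a polynomial $Q\ne0$. Use \eqref{vanish} with $\beta=(i)$. In every term some vertex carries a monomial of odd degree, so the leading coefficient gives
\[
\sum_{a=1}^k[P,\dots,P,Q,P,\dots,P]_x^{(i)}=0,
\]
where $Q$ stands in position $a$. Let $q$ be the degree of $Q$.

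If $q\ge3$, take $k=q+1$. Let $\Gamma$ join vertex $1$ to all the others and have the further edges $\{2,3\},\{4,5\},\dots,\{q-1,q\}$. In the class of $\Gamma$, vertex $1$ must carry the part of $Q$ of degree $q$, there are no additional edges, and $\cD_i$ acts at vertex $q+1$. Lemmas~\ref{lem:sep} and~\ref{lem:star} give a contradiction.

If $q=1$, then $Q$ is a multiple of $\theta_j$ with $j>i$. For $k=3$, the class of the path with edges $\{1,2\},\{2,3\}$ contributes a nonzero multiple of
\[
\kappa^0_{ji}(x_2-x_1)\,\kappa^0_{ii}(x_3-x_2)+\kappa^0_{ii}(x_2-x_1)\,\kappa^0_{ij}(x_3-x_2).
\]
This does not vanish identically because $j\ne i$, and we again contradict Lemma~\ref{lem:sep}.
\end{proof}

By Appendix~\ref{app:B}, $p$ is the lowest positive order of a Wiener chaos of $Z$ on which some observable has a nonzero projection. In this sense it is the Hermite rank of the whole process $X$.

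For an observable $F$ and a configuration $x$, put
\[
\mu_F(x)=\bE\prod_{a=1}^k(\tau^{x_a}F-\bE F).
\]

\begin{corollary}\label{cor:decay}
Let $F$ be an observable of length $\ell$ with $|F|\le1$, and let $c\theta_i^p$ be the part of $S_F$ of weight $d$. Then $|\mu_F(0,n)|\le2(C_2\ell/n)^{2d}$ for $n\ge1$, and
\[
n^{2d}\mu_F(0,n)\to p!\,c^2\kappa^0_{ii}(1)^p,\qquad n\to\infty .
\]
If $p=2$, then $n^{3d}\mu_F(0,n,2n)\to8c^3\kappa^0_{ii}(1)^2\kappa^0_{ii}(2)$. If $p=1$, then $n^{3d}\mu_F(0,n,2n)=O(n^{-\eta})$ for some $\eta>0$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:exp} and \eqref{order}. In the leading terms every vertex carries $c\theta_i^p$. On two vertices the only such multigraph has $p$ parallel edges. On three vertices it is the triangle if $p=2$, and there is none if $p=1$.
\end{proof}

\begin{remark}
In particular, an informative $X$ is never finitely dependent. For example, no local rule can extract a non-constant i.i.d.\ sequence from an fBm with $H\ne1/2$.
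\end{remark}

\section{Identifiability of all components}\label{sec:ident}

Corollary~\ref{cor:decay} identifies $d$ and $p$, and hence the largest index $H$. The other indices are harder to see, because a nonlinear rule applied to $W^{H_1}$ can produce the same power of $n$ in a covariance as a second component does. Higher moments tell these apart.

We call $(V,S)$ a \emph{regular pair} if $V$ has the form \eqref{V}, the part of lowest weight of the formal series $S$ is $c\theta_i^p$ with $c\ne0$ and $p\in\{1,2\}$, and $S$ is even when $p=2$. By Theorem~\ref{thm:dich}, $(V,S_F-\bE F)$ is regular for every minimal $F$.

\begin{proposition}\label{prop:unique}
Let $(V,S)$ and $(\widetilde V,\widetilde S)$ be regular pairs. Suppose that, for every configuration $x$, the formal series $\langle S,\dots,S\rangle_{\Lambda x}$ computed with $V$ equals $\langle\widetilde S,\dots,\widetilde S\rangle_{\Lambda x}$ computed with $\widetilde V$. Then $V=\widetilde V$.
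\end{proposition}

\begin{proof}
\emph{Step 1: Leading parts.} As in Corollary~\ref{cor:decay}, the series with $k=2$ determine $d=p(i-H)$, and those with $k=3$ then determine $p$. So both pairs have the same $p$, $i$ and $H$. We also get $c^2=\tilde c^{\,2}$, and $c^3=\tilde c^{\,3}$ if $p=2$. Replacing $\widetilde S(\theta)$ by $\widetilde S(-\theta)$ does not change the series. We may therefore assume that $S$ and $\widetilde S$ have the same leading part $P=c\theta_i^p$.

\emph{Step 2: Choice of the time origin.} Let $\cT=\sum_j\theta_{j+1}\partial_j$. This operator preserves degrees and raises weights by one. Let $\cT_a$ be its copy acting on $\theta^a$. Since $\kappa_{j+1,j'}+\kappa_{j,j'+1}=0$, the operator $\sum_a\cT_a$ commutes with $\cL_x$. Moreover, every series in its range vanishes at $\theta=0$. Hence replacing $S$ by $e^{u\cT}S$, $u\in\bR$, does not change $\langle S,\dots,S\rangle_{\Lambda x}$. This replacement preserves regularity and $P$, and adds $upc$ to the coefficient of $\theta_i^{p-1}\theta_{i+1}$. We may thus assume that this coefficient is zero in both $S$ and $\widetilde S$.

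\emph{Step 3: The first discrepancy.} Suppose that $V\ne\widetilde V$. The highest power in $V-\widetilde V$ is $bx^{2H-\eta}$, where $b\ne0$, $0<\eta<2$ and $2H-\eta\notin\bZ$. Let $\kappa^1$ and $\cL_x^1$ be built from this function. Let $Q$ be the part of lowest weight of $S-\widetilde S$, and write its weight as $d+\zeta$, with $\zeta=\infty$ if $S=\widetilde S$. Comparing the coefficients of $\Lambda^{-kd-\min(\eta,\zeta)}$, we obtain
\begin{equation}\label{variation}
\mathbf 1_{\{\zeta\le\eta\}}\sum_{a=1}^k[P,\dots,Q,\dots,P]_x
+\mathbf 1_{\{\eta\le\zeta\}}\,\cL^1_x\exp(\cL^0_x)\prod_{a=1}^kP(\theta^a)\Big|_{\theta=0}=0,
\end{equation}
where $Q$ stands in position $a$. As before, this identity extends to real $x$.

If $\eta<\zeta$, the case $k=2$ says that $\kappa^1_{ii}(\kappa^0_{ii})^{p-1}=0$, which is false. So $0<\zeta\le\eta<2$. Let $q$ be the degree of $Q$; it is even if $p=2$.

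Suppose that $q>p$. Take $k=q+1$, join vertex $1$ to all the others, and, if $p=2$, add the edges $\{2,3\},\dots,\{q,q+1\}$. In any term of \eqref{variation} in the class of this graph, vertex $1$ has at least $q>p$ edges. Such a term belongs to the first sum, has the part of $Q$ of degree $q$ at vertex $1$, and has no additional edges. This contradicts Lemmas~\ref{lem:sep} and~\ref{lem:star}.

Hence $Q$ is homogeneous of degree $p$. Then $\zeta$ is an integer, so $\zeta=1$. If $p=1$, then $Q$ is a multiple of $\theta_{i+1}$, which Step~2 excludes. If $p=2$, Step~2 leaves $Q=\sum_{j<i}c_j\theta_j\theta_{2i+1-j}$. Take the least $j$ with $c_j\ne0$, and put $j'=2i+1-j\ge i+2$.

For $k=4$, consider the terms of \eqref{variation} in the class of the cycle with edges $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{1,4\}$. Multiply their sum by $(x_2-x_1)^{i+j'-2H}$ and let $x_2\downarrow x_1$. The terms with $\cL_x^1$ are present only if $\eta=1$, and they disappear in the limit because $j'\ge i+2$. The surviving terms have $Q$ at vertex $1$ or $2$, with the index $j'$ on the edge $\{1,2\}$. The limit is a nonzero multiple of
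\[
\kappa^0_{ii}(x_4-x_3)\bigl(\kappa^0_{ji}(x_4-x_1)\,\kappa^0_{ii}(x_3-x_1)\pm\kappa^0_{ii}(x_4-x_1)\,\kappa^0_{ji}(x_3-x_1)\bigr).
\]
It does not vanish identically, since $j\ne i$. This contradicts Lemma~\ref{lem:sep}.
\end{proof}

\begin{theorem}\label{thm:ident}
The law of an informative local pre-processing of $Z$ determines $m$, the indices $H_1,\dots,H_m$ and the ratios $a_r^2/a_1^2$, with no knowledge of $T$ or $L$.
\end{theorem}

\begin{proof}
Suppose that two models give the same law of $X$. By Corollary~\ref{cor:decay}, the minimal observables are exactly those whose autocovariance has the slowest order of decay, so they are the same in both models. Apply Lemma~\ref{lem:exp} to the moments $\mu_F(\Lambda x)$ of one of them, and use Proposition~\ref{prop:unique}.
\end{proof}

\begin{remark}\label{rem:sharp}
Nothing more about $Z$ can be identified in this model. The common scale can be absorbed in $T$, and a component with index $1/2$ can be generated from the $U_k$. The finite window cannot simply be dropped either. If $f_H$ is the spectral density of fractional Gaussian noise, the infinite linear filter with transfer function $(f_{H'}/f_H)^{1/2}$ turns the index $H$ into any other index $H'$.
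\end{remark}

\section{Construction of strongly consistent estimators}\label{sec:cons}

From now on $N$ runs through the powers of two, and we use the observations $X_0,\dots,X_{2N-1}$. For a sample of arbitrary size one takes the largest possible $N$, which discards at most half of the data. ``Eventually'' means almost surely for all large $N$, and constants may depend on the whole model. If a step of the construction is undefined, the estimator takes a fixed default value. For each $N$ the data enter through finitely many indicators, so any fixed rule for making the choices below is measurable.

Put
\[
\lambda=\log\log N,\qquad M=\lceil N^{1/\lambda}\rceil,\qquad K=\lceil\sqrt{\log N}\,\rceil,\qquad t=N^{-1/\sqrt\lambda}.
\]
For all fixed $\varepsilon,C>0$,
\begin{equation}\label{scales}
N^{-\varepsilon}=o(t),\qquad t=o\bigl(M^{-C}C^{-K}\bigr).
\end{equation}
Suppose that for each $N$ we have a non-random family of $(\log N)^{O(1)}$ observables $G$, bounded by one and of length $N^{o(1)}$. The first bound of Lemma~\ref{lem:var}, Chebyshev's inequality and the Borel--Cantelli lemma give
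\begin{equation}\label{crude}
\max_G|\overline G-\bE G|\le N^{-(1-H)/4}\quad\text{eventually}.
\end{equation}
Define $\widehat\mu_F(x)=N^{-1}\sum_{n=0}^{N-1}\prod_a(\tau^{n+x_a}F-\overline F)$. Expanding the product and using \eqref{crude}, we see that
\begin{equation}\label{muhat}
\widehat\mu_F(x)-\mu_F(x)=o(t)\quad\text{a.s.},
\end{equation}
uniformly over the $(\log N)^{O(1)}$ pairs $(F,x)$ used below, all of which have $k=O(\lambda)$.

\subsection{Selection of an observable and estimation of the largest index}

List all indicators $\mathbf 1\{X_0\le u_0,\dots,X_n\le u_n\}$ with rational $u_j$ as $F_1,F_2,\dots$, in such a way that $F_\nu$ depends only on $X_0,\dots,X_\nu$. Let $\widehat\nu$ maximize $2^{-\nu}|\widehat\mu_{F_\nu}(0,M)|$ over $\nu\le\log N$. If the maximum is less than $t$, we declare the data uninformative and stop.

\begin{lemma}\label{lem:select}
Eventually, the data are declared uninformative if and only if $X$ is not informative. If $X$ is informative, then $F_{\widehat\nu}$ eventually belongs to a finite non-random set of minimal observables.
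\end{lemma}

\begin{proof}
If $X$ is not informative, the symbols of all observables are constant. Then $\mu_{F_\nu}(0,M)=0$ for large $N$ and all $\nu\le\log N$, and \eqref{muhat} applies.

Let $X$ be informative. For each $n$, the map $f\mapsto\partial_i^pS_{f(X_0,\dots,X_n)}(0)$ is integration against a finite signed measure on $\bR^{n+1}$. For some $n$ this measure is not zero, so some $F_\nu$ is minimal. By Corollary~\ref{cor:decay}, the limit $g_\nu=\lim_nn^{2d}|\mu_{F_\nu}(0,n)|$ is positive exactly when $F_\nu$ is minimal, and $n^{2d}|\mu_{F_\nu}(0,n)|\le C(\nu+L)^{2d}$. Together with \eqref{scales} and \eqref{muhat}, this gives
\[
\max_{\nu\le\log N}2^{-\nu}\bigl|M^{2d}|\widehat\mu_{F_\nu}(0,M)|-g_\nu\bigr|\to0\quad\text{a.s.}
\]
The sequence $2^{-\nu}g_\nu$ tends to zero and has a positive maximum, which is attained at finitely many $\nu$. Both claims follow.
\end{proof}

The remaining steps use $F=F_{\widehat\nu}$. By Lemma~\ref{lem:select}, it is enough to analyse them for a fixed minimal indicator $F$. Put
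\begin{equation}\label{pilot}
\widetilde\alpha_1=\log_2\left|\frac{\widehat\mu_F(0,M)}{\widehat\mu_F(0,2M)}\right|,\qquad
\widehat p=\begin{cases}2,&|\widehat\mu_F(0,M,2M)|\ge|\widehat\mu_F(0,M)|^{3/2}/\log M,\\1,&\text{otherwise}.\end{cases}
\end{equation}
By Corollary~\ref{cor:decay}, \eqref{scales} and \eqref{muhat}, we have $\widetilde\alpha_1\to2d$ a.s., and $\widehat p=p$ eventually. Since $d/p=i-H$, the statistic $1-\operatorname{frac}(\widetilde\alpha_1/(2\widehat p))$ is a strongly consistent estimator of $H$. Here $\operatorname{frac}$ denotes the fractional part.

\subsection{Estimation of all the parameters}

For an integer $s\ge1$, let $\cP_s$ be the set of regular pairs $(V,S)$ with the following properties:
\begin{itemize}
\item $m\le s$, all $b_r$ lie in $[1/s,s]$, and the numbers $0,\frac12,1,H_1,\dots,H_m$ are at mutual distances at least $1/s$;
\item $i\le s$, $|c|\ge1/s$, and every monomial of $S$ other than $c\theta_i^p$ has weight at least $p(i-H_1)+1/s$;
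\item $|\partial_{j_1}\cdots\partial_{j_q}S(0)|\le\sqrt{q!}\,\prod_{n=1}^q(s^{j_n}/j_n!)$ for all $j_1,\dots,j_q$.
\end{itemize}
This set is compact for convergence of the parameters of $V$ and of each coefficient of $S$. Call a configuration of $k$ points \emph{$s$-separated} if its gap is at least $(10ks^2)^s$. For such a configuration, $\langle S,\dots,S\rangle_x$ converges absolutely and uniformly on $\cP_s$, and is therefore continuous there; see Remark~\ref{rem:unif}.

Let $\widehat s$ be the least $s$ for which some pair $(V,S)\in\cP_s$ satisfies
\begin{equation}\label{fit}
|\widehat\mu_F(x)-\langle S,\dots,S\rangle_x|\le t\quad\text{for all $s$-separated configurations $x$ in $[0,\lambda]$}.
\end{equation}
Choose such a pair, and denote its parameters by $\widetilde m$, $\widetilde H_r$, $\widetilde b_r$.

\begin{theorem}\label{thm:cons}
For every informative local pre-processing of $Z$, we have $\widetilde m=m$ eventually, and $\widetilde H_r\to H_r$, $\widetilde b_r\to a_r^2/a_1^2$ a.s.\ for $r=1,\dots,m$.
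\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dich}, Lemma~\ref{lem:CM} and \eqref{coef}, the true pair $(V,S_F-\bE F)$ belongs to $\cP_{s_0}$ for all large $s_0$. Choose $s_0$ so that also $(10ks_0^2)^{s_0}\ge C_k\ell$ for all $k$, where $\ell$ is the length of $F$. By Lemma~\ref{lem:exp} and \eqref{muhat}, the true pair eventually satisfies \eqref{fit} with $s=s_0$. Hence $\widehat s\le s_0$ eventually.

Fix an outcome for which this and \eqref{muhat} hold. Every subsequence has a further subsequence along which $\widehat s=s$ is constant and the chosen pairs converge in $\cP_s$. By continuity, the limit pair reproduces $\mu_F(x)$ for all $s$-separated $x$. In particular, it reproduces $\mu_F(\Lambda x)$ for every configuration $x$ and all large integers $\Lambda$. By Proposition~\ref{prop:unique}, its first entry is the true $V$. The parameters are determined by $V$, and the claim follows.
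\end{proof}

\section{Rate of convergence}\label{sec:rate}

The estimators of Section~\ref{sec:cons} may converge very slowly. There are two obstacles to a fast rate. The covariance of $F$ contains infinitely many powers of the lag, with unknown coefficients. Also, for $H>1/2$, sample covariances may fluctuate at the order $N^{H-1}$. We show that one linear combination over dyadic lags removes both the bias and these slow fluctuations.

\subsection{Filtering across scales}

For $0\le r\le m$, let $\cE_r$ be the set of all finite sums of numbers $j-2H_{r'}$, with integers $j\ge2$ and $r'\le r$. The empty sum $0$ is included. Apply Lemma~\ref{lem:exp} with $x=(0,n)$. For the finitely many $\beta$ with $w(\beta)<2$, including the empty one, and for $n\ge n_0$, we get absolutely convergent expansions
\begin{equation}\label{dirichlet}
\partial_\beta S_{F\tau^nF}(0)=\sum_{\alpha\in\cE}c_{\beta,\alpha}\,n^{-\alpha},\qquad\cE=\cE_m-\{0,1,\dots,j_0\}.
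\end{equation}
Here the fixed integer $j_0$ accounts for the powers of $n$ in the operators $\cD_j$. For empty $\beta$ we write $\bE[F\tau^nF]=\sum_\alpha c_\alpha n^{-\alpha}$. The set $\cE$ is bounded below, and it has $O(D^{m+1})$ elements below $D$ as $D\to\infty$.

Let $y_j$ be the sample mean of $F\,\tau^{2^jM}F$, for $0\le j\le2K+1$. For a polynomial $B(v)=\sum_nB_nv^n$ of degree at most $K$, put $\|B\|=\sum_n|B_n|$ and $(By)_j=\sum_nB_ny_{j+n}$. Let $\delta=MN^{-1/2}$.

\begin{definition}
A number $a\ge0$ is \emph{admissible} if there is a polynomial $B$ of degree at most $K$, with $\|B\|\le1$, such that
\[
|(By)_0|\ge t\qquad\text{and}\qquad|(By)_{j+1}-2^{-a}(By)_j|\le\delta\quad\text{for }0\le j\le K.
\]
\end{definition}

The admissible numbers form a closed set that depends only on the data.

\begin{lemma}\label{lem:prony}
Let $\alpha\in\cE$ and $\alpha>0$.
\begin{itemize}
\item[$(i)$] If $c_\alpha\ne0$, then $\alpha$ is eventually admissible.
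\item[$(ii)$] There is a non-random neighbourhood of $\alpha$ in which, eventually, every admissible $a$ satisfies $|a-\alpha|\le C^K\delta/t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: An annihilating filter.} Put $D=2\lambda$ and
\[
A(v)=\prod_{\alpha'\in\cE,\ \alpha'\le D}(v-2^{-\alpha'}).
\]
This polynomial is used only in the proof. Its degree is at most $K$ for large $N$, and $\|A\|\le C^K$. For $0\le j\le K$, the variable $(Ay)_j$ is the sample mean of $G_j=\sum_nA_nF\,\tau^{2^{j+n}M}F$. This observable is bounded by $C^K$ and has length at most $C4^KM$. By \eqref{dirichlet}, for $w(\beta)<2$ and large $N$,
\[
|\partial_\beta S_{G_j}(0)|=\Bigl|\sum_{\alpha'>D}c_{\beta,\alpha'}(2^jM)^{-\alpha'}A(2^{-\alpha'})\Bigr|\le C^K\Bigl(\frac{n_0}M\Bigr)^D\le\frac1N .
\]
Here we used absolute convergence at $n_0$ and the inequality $M^D\ge N^2$. For empty $\beta$ this bounds $\bE G_j$. For the other $\beta$ it can be inserted in the second bound of Lemma~\ref{lem:var}. Thus $\bE(Ay)_j^2\le C^KM/N$. By Chebyshev's inequality, the bound
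\begin{equation}\label{Ay}
\max_{0\le j\le K}|(Ay)_j|\le\delta
\end{equation}
fails with probability at most $(K+1)C^K/M$. These numbers are summable over the powers of two, so \eqref{Ay} holds eventually.

\emph{Step 2: Proof of $(i)$.} Let $A_\alpha(v)=A(v)/(v-2^{-\alpha})$. This polynomial is monic, and $1\le\|A_\alpha\|\le C^K$. Since $\alpha$ is an isolated point of $\cE$,
\begin{equation}\label{isolated}
|A_\alpha(2^{-a})|\ge C^{-K}\quad\text{for all $a$ in a fixed neighbourhood of $\alpha$}.
\end{equation}
Take $B=A_\alpha/\|A_\alpha\|$. The second condition of admissibility, with $a=\alpha$, follows from \eqref{Ay}. By \eqref{crude} and the tail estimate of Step~1, eventually
\[
(By)_0=c_\alpha M^{-\alpha}B(2^{-\alpha})+O\bigl(N^{-(1-H)/4}\bigr).
\]
The first condition now follows from \eqref{isolated} and \eqref{scales}.

\emph{Step 3: Proof of $(ii)$.} Let $a$ be admissible with polynomial $B$, and put $u_j=(By)_j$. Then $|u_j-2^{-aj}u_0|\le j\delta$ for $j\le K$. The filters commute, so \eqref{Ay} gives
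\[
\Bigl|\sum_jA_ju_j\Bigr|=\Bigl|\sum_jB_j(Ay)_j\Bigr|\le\delta .
\]
It follows that $|A(2^{-a})|\,|u_0|\le(1+K\|A\|)\delta$. As $|u_0|\ge t$, the claim follows from \eqref{isolated}.
\end{proof}

\subsection{The final estimators}

The component with index $H_r$ corresponds to the exponent
\[
\alpha_r=2d+2(H_1-H_r)=(p-1)(2i-2H_1)+(2i-2H_r)\in\cE .
\]
With $\widetilde\alpha_1$ from \eqref{pilot}, put $\widetilde\alpha_r=\widetilde\alpha_1+2(\widetilde H_1-\widetilde H_r)$. By Theorem~\ref{thm:cons}, $\widetilde\alpha_r\to\alpha_r$ a.s.

We define the estimators successively for $r=1,\dots,\widetilde m$. Let $\widehat\cE_{r-1}$ be defined like $\cE_{r-1}$, with $\widehat H_1,\dots,\widehat H_{r-1}$ in place of the true indices. Among the numbers that are admissible or belong to $\widehat\cE_{r-1}$, let $\widehat\alpha_r$ be one nearest to $\widetilde\alpha_r$. Set
\[
\widehat H_1=1-\operatorname{frac}\Bigl(\frac{\widehat\alpha_1}{2\widehat p}\Bigr),\qquad
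\widehat H_r=\widehat H_1-\frac{\widehat\alpha_r-\widehat\alpha_1}2,\quad r\ge2 .
\]
Note that $\widehat H_1$ does not use the fit \eqref{fit}.

\begin{theorem}\label{thm:rate}
For every informative local pre-processing of $Z$ and every $\varepsilon>0$,
\[
N^{1/2-\varepsilon}\max_{1\le r\le m}|\widehat H_r-H_r|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
We first show that, for every $r$, either $c_{\alpha_r}\ne0$ or $\alpha_r\in\cE_{r-1}$. Consider a term of $\langle S_F,S_F\rangle_{(0,n)}$ with an edge that comes from a component $r'\ge r$. By \eqref{order}, its exponent is at least $\alpha_r$. Equality requires that both vertices carry $c\theta_i^p$, that one edge comes from component $r$, and that the other edge, if $p=2$, comes from component $1$. These terms add up to a nonzero multiple of $n^{-\alpha_r}$, because $2H_1$ and $2H_r$ are not integers. If $c_{\alpha_r}=0$, they are cancelled by terms involving only the components $1,\dots,r-1$, and then $\alpha_r\in\cE_{r-1}$.

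Put $\epsilon_N=C^K\delta/t=N^{-1/2+o(1)}$, with $C$ as in Lemma~\ref{lem:prony} for $\alpha_1,\dots,\alpha_m$. We prove by induction on $r$ that $\widehat\alpha_r-\alpha_r$ and $\widehat H_r-H_r$ are $O(\epsilon_N)$ a.s.

Assume this for the indices below $r$. The generators of $\cE_{r-1}$, and eventually those of $\widehat\cE_{r-1}$, exceed $1-H$. So elements of these sets in a bounded interval are sums of boundedly many generators, and each of them lies within $O(\epsilon_N)$ of the other set.

By the first paragraph and Lemma~\ref{lem:prony}$(i)$, the set from which $\widehat\alpha_r$ is chosen eventually contains a point within $O(\epsilon_N)$ of $\alpha_r$. Since $\widetilde\alpha_r\to\alpha_r$, we conclude that $\widehat\alpha_r\to\alpha_r$. If $\widehat\alpha_r$ is admissible, Lemma~\ref{lem:prony}$(ii)$ gives $|\widehat\alpha_r-\alpha_r|\le\epsilon_N$. Otherwise $\widehat\alpha_r$ lies within $O(\epsilon_N)$ of a point of $\cE_{r-1}\subset\cE$, and this point is eventually $\alpha_r$, because $\alpha_r$ is isolated in $\cE$. In both cases $\widehat\alpha_r-\alpha_r=O(\epsilon_N)$.

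Finally, $\widehat p=p$ eventually, and $\alpha_1/(2p)=i-H$ is not an integer. Hence $\widehat H_r-H_r=O(\epsilon_N)$.
\end{proof}

\begin{remark}
The exponent $1/2$ cannot be improved, even when $m=1$ and the rule is known to be $X_k=Z_{k+1}-Z_k$. That model is locally asymptotically normal at the rate $\sqrt N$ \cite{CGLL}. By Le Cam's argument on superefficiency, an error $o_{\mathbb P}(N^{-1/2})$ is then possible only on a Lebesgue-null set of indices. We do not determine the best form of the factor $N^{o(1)}$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:cons} and~\ref{thm:rate} hold for each fixed rule, and no estimator is consistent uniformly over all rules. Indeed, for fixed $N$ and any $H$, the law of $(u^{-H}(W^H_{k+u}-W^H_k))_{0\le k<N}$ tends in total variation to the standard Gaussian law as $u\downarrow0$. Our tuning sequences are chosen to cover every rule asymptotically, and we make no claim about their performance in samples of practical size.
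\end{remark}

\appendix
\section{Proofs of auxiliary results}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:CM}]
We use the spectral representation $Z_u=\int(e^{\mathrm iu\xi}-1)\,\mathcal M(d\xi)$. The Gaussian random measure $\mathcal M$ has control density $f(\xi)=\sum_r\sigma_r|\xi|^{-1-2H_r}$, with $\sigma_r>0$. For a real Schwartz function $\varphi(u)=\int e^{\mathrm iu\xi}\widehat\varphi(\xi)\,d\xi$, put $Y_\varphi=\int\widehat\varphi(-\xi)f(\xi)^{-1}\mathcal M(d\xi)$. Then
\[
\bE[Z_uY_\varphi]=\varphi(u)-\varphi(0),\qquad
\bE Y_\varphi^2\le C\int|\widehat\varphi(\xi)|^2|\xi|^{1+2H}d\xi .
\]
Let $\chi$ be smooth, supported in $[-2,2]$ and equal to one near $[0,1]$. Take $\varphi(u)=\ell^j(h_j\chi)(u/\ell)$, which equals $h_j$ on $[0,\ell]$. By scaling, and since $1+2H<4$, the second moment $\bE Y_\varphi^2$ is at most $C\ell^{2j-2H}$ times the squared Sobolev norm of order two of $h_j\chi$. That norm is at most $C^j/j!$, which proves the bound.

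Now let $Y$ belong to the closed linear span of $\{Z_u:0\le u\le\ell\}$ and be orthogonal to all $I(h_j)$, in the notation of Appendix~\ref{app:B}. The tempered distribution $\varphi\mapsto\bE[YY_\varphi]$ depends only on the restriction of $\varphi-\varphi(0)$ to $[0,\ell]$. So it has compact support and annihilates all polynomials, and it is therefore zero. The variables $Y_\varphi$ are dense in the Gaussian space of $Z$. Hence $Y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
The windows $[x_a,x_a+\ell]$ are disjoint, so the variables $U_n$ can be integrated out separately in each factor. Let $\mathbf P$ be the joint law of the paths $z_a=z_{x_a}^\ell$, and let $\mathbf P_0$ be the product of its marginals. For $a<b$, $y=x_b-x_a$ and $u,v\in[0,\ell]$, Taylor's formula gives the uniformly convergent series
\begin{equation}\label{cross}
\begin{aligned}
\bE[z_a(u)z_b(v)]&=\tfrac12\bigl(V(y+v)+V(y-u)-V(y+v-u)-V(y)\bigr)\\
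&=\sum_{j,j'\ge1}\kappa_{jj'}(y)h_j(u)h_{j'}(v).
\end{aligned}
\end{equation}
For $y\ge1$, the $n$th derivative of $y^{2H_r}$ is at most $2\,n!\,y^{2H-n}$ in absolute value. Also $j+j'-2H\ge(1-H)(j+j')$. Lemma~\ref{lem:CM} therefore gives
\begin{equation}\label{edge}
|\kappa_{jj'}(y)|\,\|h_j\|_\ell\|h_{j'}\|_\ell\le(C\ell/\rho)^{j+j'-2H},\qquad y\ge\rho .
\end{equation}
The bound remains true if the $m$ summands of $\kappa_{jj'}$ are replaced by their absolute values.

Let $\partial_{a,j}$ act on measures by shifting $z_a$ in the direction $h_j$ and differentiating at zero. By Appendix~\ref{app:B}, applying $n'$ such operators to $\mathbf P_0$ gives a signed measure whose total variation is at most $\sqrt{n'!}$ times the product of the norms of the directions. Consider the series of signed measures
\begin{equation}\label{measures}
\sum_{n\ge0}\frac1{n!}\,\cD_{j_1}\cdots\cD_{j_q}\cL_x^n\,\mathbf P_0 .
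\end{equation}
We have $\sqrt{(2n+q)!}/n!\le3^n\sqrt{3^qq!}$. So the total variations of the terms with $n$ edges add up to at most $C_{\beta,x,\ell}\,\omega^n$, where
\[
\omega=3\binom k2\sum_{j,j'\ge1}(C\ell/\rho)^{j+j'-2H},
\]
and $C_{\beta,x,\ell}=1$ for empty $\beta$. If $\rho\ge C_k\ell$ with a suitable $C_k=Ck^{1/(1-H)}$, then $\omega\le1/2$, and \eqref{measures} converges absolutely.

Test \eqref{measures} on $\exp(\mathrm i\sum_a\psi_a(z_a))$, where the $\psi_a$ are continuous linear functionals. Then $\partial_{a,j}$ acts as multiplication by $\mathrm i\psi_a(h_j)$. By \eqref{cross}, $\exp(\cL_x)$ turns the characteristic functional of $\mathbf P_0$ into that of $\mathbf P$. Moreover,
\[
h_j(x_a+u)-h_j(x_a)=\sum_{j'=1}^jh_{j-j'}(x_a)h_{j'}(u),
\]
so $\cD_j$ is the derivative that corresponds to adding $h_j$ to the whole path $Z$. Thus \eqref{measures} has the same characteristic functional as the derivative of $\mathbf P$ in the directions $h_{j_1},\dots,h_{j_q}$. This derivative is a finite signed measure by Lemma~\ref{lem:CM} on $[0,x_k+\ell]$. The two measures therefore coincide, and integrating the product that defines $G$ gives \eqref{expansion}.

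For empty $\beta$ we have $\sum_aw_a=\sum_{\rm edges}(j+j'-2H)$. By \eqref{edge}, our bound for a term at gap $\rho$ equals its bound at gap $C_k\ell$ times $(C_k\ell/\rho)^{\sum_aw_a}$. The bounds at gap $C_k\ell$ add up to at most $2$, which proves the last assertion.
\end{proof}

\begin{remark}\label{rem:unif}
The convergence argument uses only bounds of the form \eqref{coef}, so it also applies to the formal series in $\cP_s$. There the left-hand side of \eqref{edge} is replaced by $|\kappa_{jj'}(y)|s^{j+j'}/(j!\,j'!)$, which is at most $(2s^2\rho^{-1/s})^{j+j'}$. For $\rho\ge(10ks^2)^s$ this gives $\omega\le1/2$ uniformly on $\cP_s$.
\end{remark}

\section{Selected results for Gaussian measures}\label{app:B}

The following standard facts can be found in \cite{Janson}. Let $z$ be a centered Gaussian random element of $C[0,\ell]$, or of a finite product of such spaces. A function $h$ belongs to its Cameron--Martin space if $h(u)=\bE[z(u)Y]$ for some square-integrable $Y$. Let $I(h)$ be the projection of $Y$ onto the closed linear span of the coordinates of $z$, and put $\|h\|=\|I(h)\|_{L^2}$.

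The Cameron--Martin theorem states that, for bounded Borel $g$,
\[
\bE g(z+h)=\bE\bigl[g(z)\exp\bigl(I(h)-\tfrac12\|h\|^2\bigr)\bigr].
\]
Consequently, for directions $f_1,\dots,f_q$ in this space,
\[
\frac{\partial^q}{\partial\theta_1\cdots\partial\theta_q}\,\bE g\Bigl(z+\sum_n\theta_nf_n\Bigr)\Big|_{\theta=0}
=\bE\bigl[g(z)\,{:}I(f_1)\cdots I(f_q){:}\bigr].
\]
The Wick product on the right has $L^2$ norm at most $\sqrt{q!}\,\|f_1\|\cdots\|f_q\|$.

The space of square-integrable functions of $z$ is the orthogonal sum of the Wiener chaoses, and the map $z\mapsto-z$ acts on the $q$th chaos as multiplication by $(-1)^q$. If the directions range over a set with dense linear span in the Cameron--Martin space, the corresponding Wick products of degree $q$ span a dense subspace of the $q$th chaos.

\end{document}
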